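\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Timbre from noise: modulation and time warping of white noise\\ when the deformation depends on the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian white noise is invariant under any fixed modulation or unitary time warping. Stationarization algorithms, however, undo a deformation that was estimated from the noisy data. We ask how far from white the outcome can then be, and answer in two regimes, for continuous time, circular complex noise of unit variance.

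Suppose that the phase of the modulation, or the logarithm of the speed of the warping, is only required to be small in the H\"older norm of exponent $\alpha\le1/2$. Then white noise can be turned, exactly in law, into any locally square integrable signal plus independent white noise of the same variance. This fails for $\alpha>1/2$, and we find the exact condition among concave moduli of continuity.

Suppose instead that the second derivative of the deformation is bounded, so that it induces chirp rates at most $r$ in a band $[0,B]$, and that warping speeds stay in $[1/2,3/2]$. When $B/\sqrt r$ is large and the record has length at least $B/r$, the largest power that can be moved into or out of the band is of order $\sqrt r\,\log^{3/4}(B/\sqrt r)$.
\end{abstract}

\section{Introduction}

Many non-stationary signals are conveniently described as stationary signals that have been deformed. A rotating machine whose speed varies is a typical case: its sound is close to a stationary one played with an irregular clock. Such a description suggests a method of analysis. One estimates the deformation, undoes it, and computes the spectrum of the ``stationarized'' signal.

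Clerc and Mallat~\cite{CM} studied the estimation of such deformations. Omer and Torr\'esani~\cite{OT} introduced the Gaussian \emph{timbre$\times$dynamics} model, in which a stationary signal, whose spectrum is the timbre, is modulated or time warped and then observed in white noise. Their algorithm alternates between estimating the deformation and estimating the covariance of the stationarized signal. Later developments include~\cite{MT,PM}. The noise is easy to handle in this model because both deformations are unitary, so that they map white noise to white noise (see \cite[Lemma~1]{OT} for time warping).

That argument applies to a deformation which is independent of the noise, and an estimated deformation is not. This leads to the question studied here: \emph{how much timbre can be created out of white noise by a deformation that is allowed to look at it?}

We give two answers, each valid for both modulation and time warping of continuous time, circular complex noise. The first one (Theorem~\ref{th:threshold}) is a sharp regularity threshold. Modulations that are arbitrarily small in $C^{1/2}$, or warpings whose speed is arbitrarily close to $1$ in $C^{1/2}$, turn any noisy signal into any other with the same noise variance, exactly in law. With any larger H\"older exponent, small deformations have small effects. The second one (Theorem~\ref{th:band}) concerns deformations with bounded second derivative, which are those of~\cite{OT}. For wide bands and long records, it determines up to absolute constants the energy that such deformations can move into a frequency band. At a fixed chirp rate, the corresponding power is unbounded: it grows like the power $3/4$ of the logarithm of the bandwidth.

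Several earlier works are related to these results. That alignment can produce a signal from pure noise is known as the \emph{Einstein from noise} effect. It is analyzed in~\cite{BHB} for averages of many records that are cyclically shifted to match a template. Here there is a single record, the family of deformations is infinite-dimensional, and Theorem~\ref{th:threshold} prescribes the whole law of the output.

The main step towards Theorem~\ref{th:threshold} is to show that deformations act on white noise in a \emph{whirly} way, in the sense of Glasner, Tsirelson and Weiss~\cite{GTW}. The closest result we know is due to Moore and Solecki~\cite{MS}, who proved this property for multiplication by continuous unimodular functions on the Cantor set, with the uniform topology. Their argument uses faster and faster oscillations of a fixed amplitude, which leave every H\"older ball. We use a different argument, which reaches the critical modulus of continuity and also applies to warpings.

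The exponent $3/4$ is that of the grid matching theorem of Leighton and Shor~\cite{LS}. It governs the largest sum of independent variables below a Lipschitz curve; see~\cite{Tal,DW,OPW}. We borrow the multiscale arguments of these works. What is new in Theorem~\ref{th:band} is that the band energy of deformed noise, a family of non-commuting Gaussian quadratic forms, obeys the same law.

Section~\ref{se:back} fixes notations and states the tools we use. Sections~\ref{se:rough} and~\ref{se:smooth} present the two regimes. The proofs are gathered in Section~\ref{se:proofs}, and Section~\ref{se:concl} concludes.

\section{Notations and background}\label{se:back}

We write $\langle x,h\rangle=\int x\overline h$ and $e_\nu(t)=e^{2i\pi\nu t}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. The positive constants $c,C$ may change from line to line.

\subsection{Random signal models}

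Let $\Omega$ be the space of distributions $y=w'$, where $w:\RR\to\mathbb C$ is continuous and $w(0)=0$, with the topology of locally uniform convergence of $w$. If $h$ is Lipschitz on $[a,b]$ and zero elsewhere, we set
\begin{equation}\label{eq:pairing}
\langle y,h\rangle=w(b)\overline{h(b)}-w(a)\overline{h(a)}-\int_a^b w\,\overline{h'} .
\end{equation}
This is continuous in $h$ along sequences that converge uniformly on $[a,b]$ with bounded Lipschitz constants.

Throughout, $N\in\Omega$ is a circular complex Gaussian white noise, with $\EE|\langle N,h\rangle|^2=\|h\|_2^2$. Formula~\eqref{eq:pairing} defines $\langle N,h\rangle$ even when $h$ depends on $N$. A \emph{noisy signal} is a sum $Y=X+N$, where $X$ is a random element of $L^2_{\rm loc}(\RR)$ independent of $N$. The signal $X$ may be zero or deterministic, and need not be Gaussian.

\subsection{Deformation operators}

The symbol $U_\gamma$ stands for either of the operators
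\[
U_\gamma x=e^{2i\pi\gamma}x\quad\text{(modulation)},\qquad
U_\gamma x=\sqrt{\gamma'}\;x\circ\gamma\quad\text{(time warping)} .
\]
Here $\gamma$ is real, $\gamma(0)=0$ and $\gamma'$ is locally Lipschitz. In the second case $\gamma$ is an increasing diffeomorphism. The \emph{undeformed} signal $U_\gamma^{-1}y\in\Omega$ is defined by $\langle U_\gamma^{-1}y,h\rangle=\langle y,U_\gamma h\rangle$. For deterministic $\gamma$, unitarity shows that $U_\gamma^{-1}N$ has the law of $N$.

\subsection{Probabilistic tools}

For a self-adjoint trace class operator $H$, let $\chi(H)=\langle HN,N\rangle-\tr H$. This is a sum of independent centered exponential variables, weighted by the eigenvalues of $H$. Since $-x-\log(1-x)\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{eq:mgf}
\EE\, e^{\lambda\chi(H)}\le e^{\lambda^2\|H\|_\HS^2}\qquad\text{if }|\lambda|\,\|H\|\le1/2 .
\end{equation}
Optimizing in $\lambda$ gives, for families of at most $e^m$ operators with $m\ge1$,
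\begin{align}
\EE\max_H|\chi(H)|&\le C\big(\sqrt m\,\max_H\|H\|_\HS+m\max_H\|H\|\big),\label{eq:max1}\\
\EE\max_V\|V^*N\|_2^2&\le C\big(\max_V\|V\|_\HS^2+m\max_V\|V\|^2\big).\label{eq:max2}
\end{align}
The second inequality follows from the first with $H=VV^*$.

For a finite set $S\subset\ell^2$, let $\cB(S)=\EE\max_{p\in S}\sum_i\sigma_ip(i)$, where the $\sigma_i$ are independent symmetric signs. The next result combines Sudakov minoration with concentration; see~\cite[Section~6.4]{Tal}.

\begin{lemma}[Talagrand]\label{le:tal}
Let $p_1,\dots,p_m\in\ell^2$ satisfy $\|p_l\|_\infty\le1$ and $\|p_l-p_{l'}\|_2\ge a$ for $l\ne l'$. Let $S_l$ be a non-empty finite subset of the $\ell^2$ ball of radius $a'$ around $p_l$. Then, with absolute constants,
\[
\cB\Big(\bigcup_lS_l\Big)\ge c\min\big(a\sqrt{\log m},\,a^2\big)-Ca'\sqrt{\log m}+\min_l\cB(S_l).
\]
\end{lemma}

We also use the Ambrose--Kakutani representation~\cite[Chapter~11]{CFS}. A measurable, measure preserving flow on a standard probability space, whose fixed points form a null set, is isomorphic to a flow under a function. The space is thereby identified with a set $\{(b,s):0\le s<\tau(b)\}$, carrying the product of a measure in $b$ and Lebesgue measure in $s$, and on each fibre the flow increases $s$ at unit speed.

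\section{Deformations with a given modulus of continuity}\label{se:rough}

\subsection{Model and results}

We measure a deformation through the function $\theta_\gamma=\gamma$ for modulation, and $\theta_\gamma=\log\gamma'$ for time warping. Let $\omega$ be continuous, concave and non-decreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. Set
\[
\|u\|_\omega=\max\Big(\|u\|_\infty,\ \sup_{s\ne t}\frac{|u(t)-u(s)|}{\omega(|t-s|)}\Big),
\qquad
\cI(\omega)=\int_0^1\frac{\omega(t)}{t^{3/2}}\,dt .
\]
For $\omega(t)=t^\alpha$, the integral diverges if and only if $\alpha\le1/2$.

We begin with a statement on the unit interval. Let $\Omega_1$ be the analogue of $\Omega$ on $[0,1]$, and let $\mu$ be the law of white noise on $\Omega_1$. We call $\gamma$ \emph{trivial} on a set if $\gamma(t)=0$ there (modulation), or $\gamma(t)=t$ (warping).

\begin{proposition}\label{pr:whirly}
Assume that $\cI(\omega)=\infty$, and let $\epsilon>0$. There is a countable family of $C^\infty$ deformations $\gamma$ of $[0,1]$, trivial near the endpoints and with $\|\theta_\gamma\|_\omega\le\epsilon$, that has the following property. For every Borel set $\Lambda$ with $\mu(\Lambda)>0$ and $\mu$-almost every $y$, some member of the family satisfies $U_\gamma^{-1}y\in\Lambda$.
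\end{proposition}
\noindent\emph{Proof:} see Section~\ref{prf:whirly}.\qed

\medskip
This is what allows one to prescribe the law of the undeformed signal.

\begin{theorem}\label{th:threshold}
Consider either modulation or time warping.
\begin{enumerate}
\item Assume that $\cI(\omega)=\infty$. Let $Y_1,Y_2$ be noisy signals and let $\epsilon>0$. There is a deformation $\hat\gamma\in C^\infty(\RR)$, which is a measurable function of $Y_1$, such that $\|\theta_{\hat\gamma}\|_\omega\le\epsilon$ and
\[
U_{\hat\gamma}^{-1}Y_1\ \text{ has the same law as }\ Y_2 .
\]
\item Assume that $\cI(\omega)<\infty$. For every noisy signal $Y$ and every $h\in C_c^\infty(\RR)$, there is an almost surely finite random variable $R$ such that
\[
|\langle U_\gamma^{-1}Y-Y,h\rangle|\le R\,\|\theta_\gamma\|_\omega
\qquad\text{for all $\gamma$ with }\|\theta_\gamma\|_\omega\le1 .
\]
Consequently, whenever $Y_1$ and $Y_2$ have different laws, the conclusion of part~1 fails for small enough $\epsilon$.
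\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} see Section~\ref{prf:threshold}.\qed

\medskip
Part~2 only expresses the classical regularity of Brownian paths. The point of the theorem is that as soon as this elementary bound breaks down, no constraint on the signal is left.

\subsection{Consequences for stationarization}

Suppose that $\cI(\omega)=\infty$, and let $S\ge0$ be any integrable function. Take for $Y_2$ the stationary circular Gaussian signal with power spectrum $1+S$. Take for $Y_1$ pure noise, or any observation $U_{\gamma_0}X+N$ with $\gamma_0$ deterministic and $X$ of integrable spectrum. Then $Y_1$ can be ``stationarized'' into a signal that is exactly Gaussian, exactly stationary, and has timbre $S$. No test applied to the output can tell it from a genuine signal of that timbre. Exchanging the roles of $Y_1$ and $Y_2$, any signal can also be erased, however loud it is.

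\begin{remark}
The proof uses the noise at arbitrarily high frequencies. Some such feature is necessary: in the discrete time modulation model of~\cite{OT}, the moduli of the samples are invariant. Notice also that $\hat\gamma$ is smooth, but that no bound on $\hat\gamma''$ is asserted.
\end{remark}

\section{Deformations with bounded second derivative}\label{se:smooth}

\subsection{Model and estimates}

The noise is now observed on $[0,T]$. Let $\mathcal C$ be the class of deformations of this interval with $\gamma(0)=0$ and $\epsilon$-Lipschitz derivative, such that
\[
\gamma'(0)=0\quad\text{(modulation)},\qquad
\gamma'(0)=1\ \text{ and }\ |\gamma'-1|\le\tfrac12\quad\text{(warping)} .
\]
The conditions at $t=0$ remove the affine indeterminacy of the model. The undeformed record has duration $T_\gamma=T$ for modulation, and $T_\gamma=\gamma(T)$ for warping. Its excess energy in the band $[0,B]$ is
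\[
Q(\gamma)=\int_0^B\big|\langle N,\one_{[0,T]}U_\gamma e_\nu\rangle\big|^2d\nu-BT_\gamma .
\]
It has mean zero for every fixed $\gamma$. We are interested in the extreme values $Q^\pm=\sup_{\gamma\in\mathcal C}\big(\pm Q(\gamma)\big)$. The largest chirp rate that the class induces in the band is
\[
r=\epsilon\quad\text{(modulation)},\qquad r=\epsilon B\quad\text{(warping)} .
\]

\begin{theorem}\label{th:band}
There are absolute constants $c,C,\beta_0>0$ such that the following holds, for both deformations and both signs. If $B\ge\beta_0\sqrt r$ and $T\ge B/r$, then
\[
c\,\sqrt r\,\Big(\log\frac B{\sqrt r}\Big)^{3/4}\le\frac{\EE\,Q^\pm}T\le C\,\sqrt r\,\Big(\log\frac B{\sqrt r}\Big)^{3/4},
\qquad
\Var\Big(\frac{Q^\pm}T\Big)\le\frac{CB}T .
\]
\end{theorem}
\noindent\emph{Proof:} see Sections~\ref{prf:upper} and~\ref{prf:lower}.\qed

\medskip
Since $B/T\le r$, the fluctuations of $Q^\pm$ are negligible compared with its mean as $B/\sqrt r\to\infty$. The upper bound controls the effect on the noise of every estimator with values in $\mathcal C$. The lower bound is attained by the estimator that maximizes the excess energy in the band, which is a natural way to look for a deformed band-pass signal. For time warping, the spurious power is of order $\sqrt{\epsilon B}\,\log^{3/4}(B/\epsilon)$.

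\subsection{Time-frequency description}\label{sub:tf}

A unitary dilation of time replaces $(r,B,T)$ by $(1,B/\sqrt r,T\sqrt r)$, without changing the law of $Q^\pm$. We thus assume from now on that $r=1$ and $T\ge B\ge\beta_0$.

We index deformations by the function $f=\gamma'$ for modulation, and $f=B(\gamma'-1)$ for warping, and we write $Q(f)$ for $Q(\gamma)$. With $\Phi_f(t)=\int_0^tf$, we have $\gamma=\Phi_f$ and $\gamma=t+\Phi_f/B$ respectively. The class $\mathcal C$ becomes the class $\cF$ of $1$-Lipschitz functions on $[0,T]$ with $f(0)=0$, subject to $|f|\le B/2$ in the warping case. Let $\cF^*$ be defined in the same way with Lipschitz constant $3$.

Let $V_f:L^2(0,B)\to L^2(0,T)$ be the operator with kernel $U_\gamma e_\nu(t)$, and let $K_f=V_fV_f^*$. Since $V_f$ is a contraction,
\[
0\le K_f\le1,\qquad \tr K_f=BT_\gamma\le\tfrac32BT,\qquad Q(f)=\|V_f^*N\|_2^2-\tr K_f=\chi(K_f).
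\]
Integrating over $\nu$, we obtain the kernel
\begin{equation}\label{eq:kernel}
K_f(t,s)=\rho_f(t,s)\,\frac{\exp\big(2i\pi\int_s^t\nu_f^+\big)-\exp\big(2i\pi\int_s^t\nu_f^-\big)}{2i\pi(t-s)} .
\end{equation}
Here $\nu_f^+=B+f$. For modulation, $\nu_f^-=f$ and $\rho_f=1$. For warping, $\nu_f^-=0$ and
\[
\rho_f(t,s)=\sqrt{\gamma'(t)\gamma'(s)}\;\frac{t-s}{\gamma(t)-\gamma(s)} .
\]
Thus $K_f$ localizes signals between the curves $\nu_f^-$ and $\nu_f^+$ of the time-frequency plane. To make this quantitative we use the orthonormal Gabor atoms $g_{nm}=\one_{[n,n+1]}e_m$, with $0\le n<\lfloor T\rfloor$ and $m\in\ZZ$, and we set $p_f(n,m)=\langle K_fg_{nm},g_{nm}\rangle\in[0,1]$.

\begin{proposition}\label{pr:metric}
Let $f,g\in\cF^*$. The following estimates hold with absolute constants.
\begin{enumerate}
\item $\|K_f-K_g\|_\HS^2\le C(T+\|f-g\|_1)$.
\item If $\|f-g\|_\infty\le5\delta$ and $\|\Phi_f-\Phi_g\|_\infty\le5\delta^2$, where $0<\delta\le1$, then with $\tau=\delta^2+\delta/B$,
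\[
\|V_f-V_g\|\le C\tau,\qquad \|V_f-V_g\|_\HS^2\le CBT\tau^2,\qquad \|K_f-K_g\|_\HS^2\le CT\tau^2/\delta .
\]
\item If $|f|,|g|\le B/2$, then
\[
\|f-g\|_1^{1/2}-C\sqrt T\le\|p_f-p_g\|_2\le\big(2\|f-g\|_1\big)^{1/2}+C\sqrt T .
\]
\end{enumerate}
\end{proposition}
\noindent\emph{Proof:} see Section~\ref{prf:metric}.\qed

\section{Proofs of the main results}\label{se:proofs}

\subsection{Proof of Proposition~\ref{pr:whirly}}\label{prf:whirly}

We shall show that the size of the smallest deformation that brings $y$ into $\Lambda$ is almost surely constant.

\paragraph{The group.}
For real $u\in C_c^\infty(0,1)$ with zero integral, let $v(t)=\int_0^tu$ and
\[
A_uh=2i\pi uh\quad\text{(modulation)},\qquad A_uh=vh'+\tfrac12uh\quad\text{(warping)} .
\]
The operator $A_u$ is skew-symmetric and linear in $u$. It generates the group $e^{sA_u}=U_{\gamma_s}$, where $\gamma_s=su$ in the first case and $\gamma_s$ is the flow of $v$ in the second. These operators act on $\Omega_1$ and preserve $\mu$. Moreover,
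\begin{equation}\label{eq:length}
U_\gamma=e^{A_{u_1}}\cdots e^{A_{u_n}},\quad \ell=\sum_i\|u_i\|_\omega
\qquad\Longrightarrow\qquad\|\theta_\gamma\|_\omega\le\ell e^\ell .
\end{equation}
This is clear for modulation. For warping, $\gamma$ is the value at time $n$ of the flow $\gamma_s$ of a field $v_s$ that is piecewise constant in time, and $\log\gamma_s'=\int_0^sv_x'\circ\gamma_x\,dx$. Hence $\gamma_s'\le e^\ell$. As $\omega(e^\ell t)\le e^\ell\omega(t)$ by concavity, \eqref{eq:length} follows.

Fix a non-zero real $\psi\in C_c^\infty(0,1)$ with zero integral. For $j\ge0$ and $0\le k<2^j$, let $\psi_{jk}(t)=\psi(2^jt-k)$ and $I_{jk}=[k2^{-j},(k+1)2^{-j}]$. Let $\mathcal V$ be the rational span of the $\psi_{jk}$, and let $\Gamma$ be the countable group generated by the $e^{A_u}$, $u\in\mathcal V$. For $g\in\Gamma$, let $|g|=|g^{-1}|$ be the infimum of $\ell$ over the factorizations~\eqref{eq:length} of $g$ with $u_i\in\mathcal V$. The Borel function
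\[
F(y)=\min\big(1,\ \inf\{|g|:\ g\in\Gamma,\ gy\in\Lambda\}\big)
\]
vanishes on $\Lambda$, and satisfies
\begin{equation}\label{eq:lip}
|F(e^{A_u}y)-F(y)|\le\|u\|_\omega\qquad(u\in\mathcal V,\ y\in\Omega_1).
\end{equation}
It suffices to prove that $F$ is almost surely constant. Indeed, the constant is then $0$, so for every $\eta>0$ almost every $y$ is sent into $\Lambda$ by an element of $\Gamma_\eta=\{g\in\Gamma:|g|<\eta\}$. The proposition follows on taking $\eta e^\eta\le\epsilon$.

\paragraph{Weights.}
Let $\lambda_j$ be the right derivative of $\omega$ at $2^{-j}$ for $j\ge0$, let $\lambda_{-1}=0$, and set $a_j=2^{-j}(\lambda_j-\lambda_{j-1})\ge0$. On $[0,1]$, the function $\tilde\omega(t)=\sum_ja_j\min(1,2^jt)$ is the primitive of the function equal to $\lambda_j$ on $(2^{-j-1},2^{-j})$. By concavity, $\omega(2t)/2\le\tilde\omega(t)\le\omega(t)$ for $t\le1$. Since $\int_0^\infty\min(1,2^jt)t^{-3/2}dt=4\cdot2^{j/2}$, the first inequality and $\cI(\omega)=\infty$ give
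\begin{equation}\label{eq:div}
\sum_ja_j2^{j/2}=\infty .
\end{equation}
If $|c_{jk}|\le a_j$, then $\sum_kc_{jk}\psi_{jk}$ is bounded by $Ca_j$ and has Lipschitz constant at most $Ca_j2^j$. The second inequality thus gives $\|\sum_{j,k}c_{jk}\psi_{jk}\|_\omega\le C$ for all finite sums of this kind.

\paragraph{Derivatives of $F$.}
We view $L^2(0,1)$ as a real Hilbert space, with $(f,h)=\re\langle f,h\rangle$. Put $N(h)=\sqrt2\re\langle N,h\rangle$ and $\Xi_h=e^{iN(h)}$. The variables $\Xi_h$, $h\in C_c^\infty(0,1)$, span a dense subspace of $L^2(\mu)$, and
\begin{equation}\label{eq:gauss}
\EE\big[iN(p)\,\Xi_q\big]=-(p,q)\,e^{-\|q\|_2^2/2}.
\end{equation}
Let $u\in\mathcal V$. By~\eqref{eq:lip}, the quotients $(F\circ e^{sA_u}-F)/s$, with $s$ rational, are bounded by $\|u\|_\omega$. By invariance of $\mu$, we have $\EE[(F\circ e^{sA_u})\,\Xi_q]=\EE[F\,\Xi_{e^{sA_u}q}]$. As $s\to0$ the quotients therefore converge, in the weak-$*$ topology of $L^\infty(\mu)$, to a real function $\partial_uF$ such that
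\begin{equation}\label{eq:ibp}
|\partial_uF|\le\|u\|_\omega,\qquad
\EE[\partial_uF\;\Xi_q]=\EE\big[F\;iN(A_uq)\,\Xi_q\big]\quad\big(q\in C_c^\infty(0,1)\big).
\end{equation}
The identity shows that $\partial_uF$ is $\mathbb Q$-linear in $u$. Write $\partial_{jk}$ and $A_{jk}$ when $u=\psi_{jk}$. Almost surely, $|\sum c_{jk}\partial_{jk}F|\le C$ holds for all finitely supported rational arrays with $|c_{jk}|\le a_j$, since there are only countably many. Taking the supremum over these arrays,
\begin{equation}\label{eq:l1}
\sum_ja_j\sum_k|\partial_{jk}F|\le C\qquad\text{almost surely.}
\end{equation}

\paragraph{Small scales imitate translations.}
Let $\phi=A_\psi1$, that is $\phi=2i\pi\psi$ or $\phi=\psi/2$. Let $S_{jk}f(t)=2^{j/2}f(2^jt-k)$. We have $A_{jk}S_{jk}\phi=S_{jk}A_\psi\phi$. For a fixed smooth $f$, the function $A_{jk}f$ is supported in $I_{jk}$, and uniformly on that interval
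\begin{equation}\label{eq:local}
A_{jk}f=2^{-j/2}f(k2^{-j})\,S_{jk}\phi+O(2^{-j}).
\end{equation}
Fix $h\in C_c^\infty(0,1)$, a dyadic interval $I$, and $z\in\{1,i\}$. Set $b=z\one_I$ and
\[
q_{jk}=h+zS_{jk}\phi,\qquad
Z_j=2^{-j/2}\sum_{k:\,I_{jk}\subset I}iN(A_{jk}q_{jk})\,\Xi_{q_{jk}} .
\]
By~\eqref{eq:ibp} and~\eqref{eq:l1},
\begin{equation}\label{eq:sum}
\sum_ja_j2^{j/2}\,\big|\EE[FZ_j]\big|\le C .
\end{equation}

The sequence $Z_j$ is bounded in $L^2(\mu)$. To see this, write $A_{jk}q_{jk}=A_{jk}h+zS_{jk}A_\psi\phi$. The first terms contribute $O(1)$ by the triangle inequality, because $\|A_{jk}h\|_2=O(2^{-j/2})$. The second terms contribute $2^{-j/2}\Xi_h$ times a sum of at most $2^j$ independent, identically distributed variables, whose law does not depend on $j$. These are centered by~\eqref{eq:gauss}, since $(A_\psi\phi,\phi)=0$.

Next, let $f\in C_c^\infty(0,1)$. By~\eqref{eq:gauss} and skew-symmetry,
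\[
\EE[Z_j\Xi_f]=2^{-j/2}\sum_{k:\,I_{jk}\subset I}(q_{jk},A_{jk}f)\,e^{-\|q_{jk}+f\|_2^2/2}.
\]
Using~\eqref{eq:local}, we have
\begin{align*}
(q_{jk},A_{jk}f)&=2^{-j/2}\|\phi\|_2^2\,\re\big(z\overline{f(k2^{-j})}\big)+O(2^{-j}),\\
\|q_{jk}+f\|_2^2&=\|h+f\|_2^2+\|\phi\|_2^2+O(2^{-j/2}).
\end{align*}
Hence $\EE[Z_j\Xi_f]$ converges to $c_0\,(b,f)\,e^{-\|h+f\|_2^2/2}$, where $c_0=\|\phi\|_2^2e^{-\|\phi\|_2^2/2}>0$. In view of~\eqref{eq:gauss}, this means that
\[
Z_j\longrightarrow-c_0\big[iN(b)+(b,h)\big]\Xi_h\qquad\text{weakly in }L^2(\mu).
\]
In particular $\EE[FZ_j]$ converges, and by~\eqref{eq:div} and~\eqref{eq:sum} its limit is $0$.

Finally, the function $\Psi(h)=e^{\|h\|_2^2/2}\,\EE[F\Xi_h]$ is continuously differentiable on $L^2(0,1)$. Its derivative in the direction $b$ is $e^{\|h\|_2^2/2}\,\EE\big[F\,(iN(b)+(b,h))\,\Xi_h\big]$. We have shown that this vanishes for a dense set of $h$ and a total set of $b$. So $\Psi$ is constant, which says that $\EE[(F-\EE F)\Xi_h]=0$ for all $h$. Therefore $F$ is almost surely constant.\qed

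\subsection{Proof of Theorem~\ref{th:threshold}}\label{prf:threshold}

For part~1, fix $\eta>0$ and enumerate $\Gamma_\eta=\{g_1,g_2,\dots\}$. We first construct a randomized deformation, and then remove the randomization.

\paragraph{One interval.}
We use an exhaustion argument of the kind employed for transformation couplings~\cite{Tho}. Let $p_0,q_0$ be probability densities with respect to $\mu$, and define
\[
m_n=\min(p_{n-1},\,q_{n-1}\circ g_n),\qquad p_n=p_{n-1}-m_n,\qquad q_n=q_{n-1}-m_n\circ g_n^{-1}.
\]
The decreasing limits $p_\infty,q_\infty$ have equal integrals, and $\min(p_\infty,q_\infty\circ g_n)=0$ for all $n$. If $\Lambda=\{q_\infty>0\}$ had positive measure, Section~\ref{prf:whirly} would give $p_\infty=0$ almost everywhere, which contradicts the equality of the integrals. So both limits vanish, and
\[
p_0=\sum_nm_n,\qquad q_0=\sum_nm_n\circ g_n^{-1}.
\]
If $y$ has density $p_0$, and $n$ is drawn with probability $m_n(y)/p_0(y)$, then $g_ny$ has density $q_0$. The construction is measurable in any parameters on which $p_0$ and $q_0$ depend measurably.

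\paragraph{The whole line.}
Call \emph{blocks} the restrictions of a signal to the intervals $[l,l+1]$, $l\in\ZZ$, and list them in a sequence. The noise in one block is independent of $X$ and of the other blocks. By the Cameron--Martin theorem, each block of a noisy signal therefore has a conditional density with respect to $\mu$, given any family of other blocks.

We transform the blocks of $Y_1$ in turn, using a new independent uniform variable for each draw. At step $i$, we take for $p_0$ the conditional density of the $i$-th block of $Y_1$ given its earlier blocks. We take for $q_0$ the conditional density of the $i$-th block of $Y_2$ given its earlier blocks, with these set equal to the outputs already produced. By induction, the outputs have the joint law of the blocks of $Y_2$.

\paragraph{Removing the randomization.}
All the draws can be made from the digits of one uniform variable, which we now extract from the first block. The fixed points of the flow $e^{sA_\psi}$ on $\Omega_1$ form a $\mu$-null set, since they satisfy $\langle y,A_\psi h\rangle=0$ for every test function $h$. Take Ambrose--Kakutani coordinates $(b,s)$ for this flow, and subdivide the fibres so that their lengths are at most $\eta$.

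Given $b$ and all the other blocks of $Y_1$, the coordinate $s$ of the first block has a continuous distribution function $G$. Thus $G(s)$ is uniform and independent of these data. Split its binary digits into two independent uniform variables $\xi,\xi'$, and replace $s$ by $s'=G^{-1}(\xi')$. The resulting signal $Y_1'$ has the law of $Y_1$ and is independent of $\xi$. It is obtained by applying $e^{(s'-s)A_\psi}$ to the first block of $Y_1$, with $|s'-s|\le\eta$.

Now apply the previous construction to $Y_1'$, using $\xi$ for the draws. Each block of $Y_1$ has then undergone a product of the form~\eqref{eq:length}, with $\ell\le\ell_0=\eta(1+\|\psi\|_\omega)$. These deformations are trivial near the integers, so they glue into one $\hat\gamma\in C^\infty(\RR)$ with $\|\theta_{\hat\gamma}\|_\omega\le2\ell_0e^{\ell_0}$. It is a measurable function of $Y_1$. Taking $\eta$ small proves part~1.

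\paragraph{Proof of part 2.}
Let $\|\theta_\gamma\|_\omega\le1$ and $k=U_\gamma h-h$. The function $k$ is Lipschitz, and is supported in an interval $[-n,n]$ where the integer $n$ depends only on $h$. Moreover $\|k\|_\omega\le C_h\|\theta_\gamma\|_\omega$. For modulation this is immediate, as $\omega(t)\ge\min(t,1)$. For warping, write
\[
k=(e^{\theta_\gamma/2}-1)\,h\circ\gamma+(h\circ\gamma-h),
\]
and note that the last term has $C^1$ norm $O(\|\theta_\gamma\|_\infty)$.

The partial sums of the Haar series of $N$ are the derivatives of the dyadic piecewise linear interpolants of its primitive. By~\eqref{eq:pairing}, the series may be paired with $k$ term by term. At scale $2^{-j}$, the function $k$ has at most $2n2^j$ non-zero Haar coefficients, each bounded by $2^{-j/2}\omega(2^{-j})\|k\|_\omega$. Taking absolute values gives $|\langle N,k\rangle|\le R_0\|k\|_\omega$, where $R_0$ does not depend on $\gamma$ and
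\[
\EE R_0\le2n\Big(1+\sum_{j\ge0}2^{j/2}\omega(2^{-j})\Big)<\infty .
\]
Together with $|\langle X,k\rangle|\le\|k\|_\infty\int_{-n}^n|X|$, this proves the estimate. If the conclusion of part~1 held for arbitrarily small $\epsilon$, then $\langle Y_1,h\rangle$ and $\langle Y_2,h\rangle$ would have the same law for every $h$, and so would $Y_1$ and $Y_2$.\qed

\subsection{Proof of Proposition~\ref{pr:metric}}\label{prf:metric}

For warping, $\rho_f(t,s)$ is a smooth function of three numbers in $[1/2,3/2]$, namely $\gamma'(t)$, $\gamma'(s)$ and the mean of $\gamma'$ between $s$ and $t$. It equals $1$ when they coincide. Hence, for both deformations,
\begin{equation}\label{eq:rho}
|\rho_f-1|\le C\min\Big(1,\frac{|t-s|}B\Big),\qquad
|\rho_f-\rho_g|\le\frac CB\min\big(\|f-g\|_\infty,|t-s|\big).
\end{equation}
By~\eqref{eq:kernel},
\begin{equation}\label{eq:diff}
|t-s|\;|K_f(t,s)-K_g(t,s)|\le C\min\Big(1,\Big|\int_s^t(f-g)\Big|\Big)+C|\rho_f-\rho_g| .
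\end{equation}
We shall use the identity $\int_\RR\min(a,b|x|)^2x^{-2}dx=4ab$.

\emph{Part 1.} Let $L(t)=1+|f(t)-g(t)|$. Considering $|t-s|\le1$ and $|t-s|>1$ separately, we see that the right-hand side of~\eqref{eq:diff} is at most $C\min(1,L(t)|t-s|)$. Thus $\|K_f-K_g\|_\HS^2\le C\int_0^TL$.

\emph{Part 2.} The right-hand side of~\eqref{eq:diff} is now at most $C\min(\tau,\tau|t-s|/\delta)$, which gives the third estimate. The first two are immediate for modulation. For warping, let $\gamma_\lambda$, $0\le\lambda\le1$, interpolate linearly between the two warpings $\gamma_0$ and $\gamma_1$. Then
\[
\partial_\lambda U_{\gamma_\lambda}x=\frac{\gamma_1'-\gamma_0'}{2\gamma_\lambda'}\,U_{\gamma_\lambda}x+(\gamma_1-\gamma_0)\,U_{\gamma_\lambda}x' ,
\]
and the two coefficients are $O(\delta/B)$ and $O(\delta^2/B)$. If $x$ has its spectrum in $[0,B]$, then $\|x'\|_2\le2\pi B\|x\|_2$, which yields $\|V_f-V_g\|\le C\tau$. Taking $x=e_\nu$ instead shows that the kernel of $V_f-V_g$ is bounded by $C\tau$.

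\emph{Part 3.} By~\eqref{eq:kernel} and~\eqref{eq:rho}, on $[n,n+1]^2$ the kernel $K_f$ differs by $O(1)$ from the kernel of the ideal filter with band $\Sigma_f(n)=[\nu_f^-(n),\nu_f^+(n)]$. The diagonals of these two operators in the basis $(g_{nm})_m$ thus differ by $O(1)$ in $\ell^2$ norm. The diagonal entries of the filter are
\[
\int_{\Sigma_f(n)}\frac{\sin^2\pi(\nu-m)}{\pi^2(\nu-m)^2}\,d\nu
=\one_{\Sigma_f(n)}(m)+O\Big(\frac1{1+\operatorname{dist}(m,\partial\Sigma_f(n))}\Big).
\]
So $p_f$ lies within $C\sqrt T$, in $\ell^2$, of the indicator of $\{(n,m):m\in\Sigma_f(n)\}$. The symmetric difference of $\Sigma_f(n)$ and $\Sigma_g(n)$ contains $\vartheta|f(n)-g(n)|+O(1)$ integers, with $\vartheta=2$ for modulation and $\vartheta=1$ for warping. Since $\sum_n|f(n)-g(n)|=\|f-g\|_1+O(T)$, the result follows.\qed

\subsection{Proof of Theorem~\ref{th:band}: upper bound and variance}\label{prf:upper}

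We keep the normalization of Section~\ref{sub:tf}, and set $J=\lfloor\log_2B\rfloor$.

\paragraph{Time scales smaller than one.}
For dyadic $\delta\le1$, classify the functions $f\in\cF$ according to the integers $\lfloor f(n\delta)/\delta\rfloor$ and $\lfloor\Phi_f(n\delta)/\delta^2\rfloor$, $0\le n\le T/\delta$. Each pair of integers leaves a bounded number of choices for the next pair, so there are at most $e^{CT/\delta}$ classes. Choose one function in each class, and let $\pi_\delta f$ be the one in the class of $f$. Then
\[
\|f-\pi_\delta f\|_\infty\le3\delta,\qquad\|\Phi_f-\Phi_{\pi_\delta f}\|_\infty\le4\delta^2 .
\]
Part~2 of Proposition~\ref{pr:metric} therefore applies to the pairs $(\pi_\delta f,\pi_{\delta/2}f)$, of which there are at most $e^{CT/\delta}$.

Let $\delta_*=2^{-J}$. For $\delta>\delta_*$ we have $\tau\le2\delta^2$. Since $\|K_f-K_g\|\le2\|V_f-V_g\|$, inequality~\eqref{eq:max1} gives
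\begin{equation}\label{eq:medium}
\EE\max_f|Q(\pi_\delta f)-Q(\pi_{\delta/2}f)|\le C\Big(\sqrt{T/\delta}\,\sqrt{T\delta^3}+\frac T\delta\,\delta^2\Big)\le CT\delta .
\end{equation}
For $\delta\le\delta_*$ we have $\tau\le3\delta/B$, and~\eqref{eq:max2} gives
\[
\EE\max_f\|(V_{\pi_\delta f}-V_{\pi_{\delta/2}f})^*N\|_2^2\le CT\delta/B^2 .
\]
By the continuity property of~\eqref{eq:pairing}, $V_{\pi_\delta f}^*N\to V_f^*N$ as $\delta\to0$, for all $f$ and all realizations. Set
\[
\Delta=\sup_f\|(V_f-V_{\pi_{\delta_*}f})^*N\|_2,\qquad G=\max_f\|V_{\pi_{\delta_*}f}^*N\|_2 .
\]
Minkowski's inequality gives $\EE\Delta^2\le CT/B^3$, and~\eqref{eq:max2} gives $\EE G^2\le CBT$. The traces of $K_f$ and $K_{\pi_{\delta_*}f}$ differ by at most $4$, so that $|Q(f)-Q(\pi_{\delta_*}f)|\le2G\Delta+\Delta^2+4$. Adding the bounds~\eqref{eq:medium}, we obtain
\begin{equation}\label{eq:fine}
\EE\sup_{f\in\cF}|Q(f)-Q(\pi_1f)|\le CT .
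\end{equation}

The variance bound follows from the same estimates. As $\|V_f\|\le1$, the gradient of $Q(f)$ with respect to the noise has norm at most $C\|V_f^*N\|_2\le C(G+\Delta)$. By the Gaussian Poincar\'e inequality, the maximum of $\pm Q$ over any finite subset of $\cF$ has variance at most $CBT$. Letting the subset increase to a countable dense one, we get $\Var Q^\pm\le CBT$.

\paragraph{Time scales larger than one.}
We use rounded piecewise linear approximations, in the spirit of~\cite{LS,OPW}. Let $j_0=\lceil\frac12\log_2J\rceil$ and $\kappa=2^{-j_0}$, so that $\sqrt J\le1/\kappa\le2\sqrt J$. Let $T'\le2T$ be the smallest multiple of $2^J$ with $T'\ge T$, and extend each $f\in\cF$ by a constant on $[T,T']$.

For $j_0\le j\le J$, round the values $f(k2^j)$ towards zero to multiples of $\kappa2^j$, and let $f_j$ be their piecewise linear interpolant. Its restriction to $[0,T]$ belongs to $\cF^*$, and $\|f-f_j\|_\infty\le2^{j+1}$. In particular, part~1 of Proposition~\ref{pr:metric} and~\eqref{eq:max1} give
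\begin{equation}\label{eq:link}
\EE\max_{f\in\pi_1\cF}|Q(f)-Q(f_{j_0})|\le CTJ^{1/4}.
\end{equation}

For $1\le k\le T'2^{-j}$, define the integers
\[
z_{jk}=\frac{(f_j-f_{j+1})(k2^j)}{\kappa2^j}\quad(j<J),\qquad
z_{Jk}=\frac{f_J(k2^J)-f_J((k-1)2^J)}{\kappa2^J}.
\]
Let $s_j=\sum_k(1+|z_{jk}|)$ for $j<J$. Let $s_J=4T'2^{-J}/\kappa$, which is at least $\sum_k(1+|z_{Jk}|)$. We claim that
\begin{equation}\label{eq:budget}
\sum_{j=j_0}^J2^js_j\le CJT\qquad\text{for every }f\in\cF .
\end{equation}
For $j<J$, put $d_{jk}=f(k2^j)-\frac12\big[f((k-1)2^j)+f((k+1)2^j)\big]$ if $k$ is odd, and $d_{jk}=0$ if $k$ is even. Accounting for the rounding errors, $|z_{jk}|\le3+|d_{jk}|/(\kappa2^j)$. For odd $k$, the numbers $2^{(1-j)/2}d_{jk}$ are distinct Haar coefficients of $f'$, so $\sum2^{-j}d_{jk}^2\le T$. By the Cauchy--Schwarz inequality, $\sum|d_{jk}|\le\sqrt{JTT'}$. The left-hand side of~\eqref{eq:budget} is thus at most $4JT'+(\sqrt{JTT'}+4T')/\kappa$, which proves the claim.

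Let $H_j=K_{f_j}-K_{f_{j+1}}$ for $j<J$, and $H_J=K_{f_J}$. Then $Q(f_{j_0})=\sum_j\chi(H_j)$, and
\begin{equation}\label{eq:Hj}
\|H_j\|\le1,\qquad\|H_j\|_\HS^2\le C\kappa4^js_j .
\end{equation}
For $j=J$, the second bound follows from $\|H_J\|_\HS^2\le\tr H_J$. For $j<J$, it follows from part~1 of Proposition~\ref{pr:metric}, because both $\|f_j-f_{j+1}\|_1$ and $T$ are at most $\kappa4^js_j$.

The array $(z_{ik})_{i\ge j}$ determines both $H_j$ and $\ell_j=\sum_{i\ge j}s_i$. Since $\sum_{z\in\ZZ}e^{-1-|z|}<1$, the sum of $e^{-\ell_j}$ over all the arrays that occur is at most $1$. Set $\lambda_j=2^{-j-1}\kappa^{-1/2}\le1/2$ and
\[
W_j=\max_{f\in\cF}\Big(\lambda_j|\chi(H_j)|-\lambda_j^2\|H_j\|_\HS^2-\ell_j\Big).
\]
By~\eqref{eq:mgf}, $\EE e^{W_j}\le2$, and hence $\EE W_j\le\log2$. Using~\eqref{eq:Hj} and $\sum_j2^j\ell_j\le2\sum_j2^js_j$, we get for every $f$
\[
|Q(f_{j_0})|\le\sum_j\Big(\frac{W_j}{\lambda_j}+\lambda_j\|H_j\|_\HS^2+\frac{\ell_j}{\lambda_j}\Big)
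\le\sum_j\frac{W_j}{\lambda_j}+C\sqrt\kappa\sum_j2^js_j .
\]
By~\eqref{eq:budget}, it follows that $\EE\max_f|Q(f_{j_0})|\le C2^J+C\sqrt\kappa\,JT\le CTJ^{3/4}$. Together with~\eqref{eq:fine} and~\eqref{eq:link}, this proves the upper bound.\qed

\subsection{Proof of Theorem~\ref{th:band}: lower bound}\label{prf:lower}

The Gabor coefficients $\xi_{nm}=\langle N,g_{nm}\rangle$ are independent, and their phases are uniform and independent of their moduli. Complete the atoms to an orthonormal basis of $L^2(0,T)$, and expand $\chi(K_f)$ in it. We find that the conditional expectation of $Q(f)$ given the $|\xi_{nm}|$ is
\[
\sum_{n,m}p_f(n,m)\,\big(|\xi_{nm}|^2-1\big).
\]
Let $\sigma_{nm}$ be the sign of $|\xi_{nm}|^2-\log2$. These signs are independent and symmetric, and the conditional expectation of $|\xi_{nm}|^2-1$ given $\sigma_{nm}$ is $\sigma_{nm}\log2$. By Jensen's inequality, for every finite $\mathcal L\subset\cF$,
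\begin{equation}\label{eq:jensen}
\EE\,Q^\pm\ge(\log2)\;\cB(\{p_f:f\in\mathcal L\}).
\end{equation}

We take for $\mathcal L$ the leaves of a tree of functions built from tents, following the classical lower bound for grid matching (see~\cite[Chapter~4]{Tal}). Let $R$ be a large power of $2$, to be fixed below, and let $L_i=2^{J-1}R^{1-i}$. Let $n$ be the largest index with $L_n\ge\sqrt B$, and now set $\kappa=1/(4\sqrt n)$. Let $T_0\ge T/2$ be the largest multiple of $L_1$ not exceeding $T$.

The root is $f=0$. A function $f$ of generation $i-1$, with $i\le n$, will be supported in $[0,T_0]$ and affine on each interval of the grid of step $L_i$, with
\[
|f'|\le1,\qquad\int f'^2\le(i-1)\kappa^2T_0\le T_0/16 .
\]
By Chebyshev's inequality, the number $d$ of grid intervals $I\subset[0,T_0]$ on which $|f'|\le1/2$ lies between $3T_0/(4L_i)$ and $T_0/L_i$. The Gilbert--Varshamov bound provides a set of $m\ge e^{d/8}$ sign vectors $(\zeta_I)$, indexed by these intervals, any two of which differ in at least $d/4$ places. The children of $f$ are the corresponding functions
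\[
f(t)+\kappa\sum_I\zeta_I\operatorname{dist}(t,\RR\setminus I).
\]
Their slopes are at most $1$. The derivative of each tent is orthogonal to $f'$, so $\int f'^2$ increases by at most $\kappa^2T_0$. The construction can thus be continued up to generation $n$. All the functions obtained are bounded by $L_1\le B/2$, and belong to $\cF$.

Two distinct children of $f$ are at $L^1$ distance at least $d\kappa L_i^2/8\ge3\kappa L_iT_0/32$. The descendants of a child are within $L^1$ distance $\kappa T_0\sum_{i'>i}L_{i'}/4\le\kappa L_iT_0/(2R)$ of it. Also $\kappa L_i\ge\kappa\sqrt B$, which tends to infinity with $B$. So if $\beta_0$ is large enough in terms of $R$, the errors $C\sqrt T$ in part~3 of Proposition~\ref{pr:metric} can be absorbed. Lemma~\ref{le:tal} then applies to the vectors $p_g$ of the children $g$, and to the sets of vectors of the leaves below them, with
\[
a=\tfrac14\sqrt{\kappa L_iT_0},\qquad a'=5a/\sqrt R .
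\]
Moreover $\log m\le d\le a^2$. We fix $R$, an absolute constant, so large that the negative term in the lemma is at most half of the first one. The value of $\cB$ on the leaves below $f$ then exceeds the smallest of its values on the leaves below a child by at least
\[
c\,a\sqrt{\log m}\ge c\,\sqrt\kappa\;T .
\]
Since $\cB$ vanishes on singletons, induction over the $n$ generations and~\eqref{eq:jensen} give
\[
\EE\,Q^\pm\ge c\,n\sqrt\kappa\;T\ge c\,T\,n^{3/4}\ge c\,T(\log B)^{3/4}.
\]
This completes the proof of the theorem.\qed

\section{Discussion and conclusions}\label{se:concl}

We have examined what remains of the invariance of white noise when a modulation or a time warping is chosen after the noise has been seen. If the deformation is only controlled through a modulus of continuity with $\cI(\omega)=\infty$, the law of the output says nothing about the signal that was present. Stationarity of the output is thus not in itself evidence that a timbre has been recovered. A bound on the second derivative does provide protection, and Theorem~\ref{th:band} measures it: for wide bands and long records, the relative excess of noise energy in the band is of order $\beta^{-1}\log^{3/4}\beta$, where $\beta=B/\sqrt r$.

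These results concern classes of deformations in continuous time. They do not describe the fixed points of the discretized algorithms of~\cite{OT,MT}, and the rule constructed in Theorem~\ref{th:threshold} is not a practical procedure. We have not determined whether the ratio of $\EE Q^\pm$ to $T\sqrt r\log^{3/4}\beta$ converges; a limit of this kind is obtained in~\cite{OPW} for a related lattice model. It would also be interesting to find the corresponding thresholds for images, where deformed stationary fields model the shape from texture problem.

\end{document}
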